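\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\def\X{\mathcal{X}}
\def\x{\mathbf{x}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\AUC}{AUC}
\DeclareMathOperator{\sgn}{sgn}

\title{The Exact AUC Gap between Attention-based and Smoothed-max Pooling in Multi-instance Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the two pooling operations used in multi-instance deep AUC maximization, smoothed-max pooling and attention-based pooling. With unrestricted instance networks they define the same classifiers. We ask how far apart their AUC can be, and we determine the worst case exactly. If an attention-based pooling has ranking error $\epsilon=1-\AUC$, then the best smoothed-max error, at any temperature, is at most $\min\{1/2,\sqrt{2\epsilon}-\epsilon/2\}$, and this curve is sharp at every point. In particular, $2\sqrt2-2\approx0.828$ is the largest AUC that attention can keep while all smoothed-max poolings are arbitrarily close to chance. If the attention score is Bayes optimal, the sharp curve is $\sqrt{2\epsilon}-\epsilon$. For every $B$, this second curve remains sharp against all poolings that have an unbiased estimator from $B$ sampled instances. If the attention weights vary by a factor less than $\kappa$, the worst case is asymptotic to $\sqrt{2(1-1/\lceil\kappa\rceil)\epsilon}$ as $\epsilon\to0$. All upper bounds come from an explicit conversion that needs no retraining.
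\end{abstract}

\section{Introduction}
In multi-instance learning (MIL), a label is attached to a whole bag of instances, such as the slices of a scan. A model processes each instance and then applies a {\bf pooling operation} to obtain one score for the bag. \citet{zhu23} introduced multi-instance deep AUC maximization (MIDAM), which trains such a model for the area under the ROC curve while sampling only a few instances per bag. Their method handles smoothed-max pooling and attention-based pooling in one framework. The first requires tracking one average per bag, and the second requires tracking two. Their convergence rate is the same for both, and their experiments favor smoothed-max pooling on five datasets and attention on four.

This raises the question that we study: \emph{how much AUC can the second average buy?}

For classification it buys nothing. An attention score is a ratio $U/V$ of two averages, and it exceeds $\theta$ exactly when the single average $U-\theta V$ is positive. A smoothed-max score is an increasing function of a single average. Hence every threshold classifier obtained from attention is also obtained from some smoothed-max model. However, that model depends on $\theta$, whereas AUC requires one score to serve all thresholds. We show that this requirement can raise the ranking error from $\epsilon$ to about $\sqrt{2\epsilon}$, and no further.

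The paper makes three contributions.
\begin{itemize}
\item We find the exact worst-case relation between the AUCs of the two poolings (Theorem~\ref{thm:main}). The upper bound reuses the trained attention network. The matching examples apply to every instance network and every temperature.
\item We find the exact relation when attention is Bayes optimal (Theorem~\ref{thm:bayes}). Here the worst case does not improve even if smoothed-max pooling is replaced by an arbitrary pooling with an unbiased mini-batch estimator of fixed size.
\item We find the sharp leading constant under a bound on the attention logits (Theorem~\ref{thm:kappa}). It is a step function of the weight range, and the square-root gap is present for arbitrarily small ranges.
\end{itemize}

\section{Related Works}
We review three lines of work and indicate what we take from each.

{\bf Pooling in MIL.} Smoothed-max pooling goes back to \citet{ramon00}, and attention-based pooling is due to \citet{ilse18}. Empirical comparisons include \citet{zhu23} and \citet{harvey26}, who find mean pooling competitive in AUC on several neuroimaging tasks. \citet{raff23} show that attention models can use the absence of an instance as positive evidence. Sum pooling followed by an arbitrary nonlinear head is universal \citep{zaheer17}. The models of \citet{zhu23} instead end in a strictly increasing scalar function, and so do ours. Averages of a kernel over $B$ instances are the classical form of an unbiasedly estimable functional \citep{halmos46}, and are used for pooling by \citet{murphy19}.

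{\bf Expressive power of attention.} Clearing the softmax denominator is a known device. \citet{hsu26} and \citet{rajaraman26} use it to prove lower bounds on the number of heads. \citet{viswanathan26} show that one head with a linear readout computes exactly the linear threshold functions of a Boolean input, and that $B$ heads yield polynomial threshold functions of degree at most $B$. Our Lemma~\ref{lem:convert} and the identity behind Corollary~\ref{cor:heads} are versions of these facts for bags, and we do not claim them as new. In decision theory, the step from one average to a ratio of two is the step from quasilinear means to the weighted means of \citet{chew83}. The picture of parallel level lines versus concurrent ones is familiar from that setting. These results concern exact representation, and we know of no earlier result that quantifies the difference in AUC.

{\bf Ranking and classification.} Classifiers with equal error can have different AUC \citep{cortes03}. Ranking regret is controlled by suitable surrogate regrets, but not by classification regret \citep{kotlowski11}. Increasing functions of the posterior maximize AUC \citep{clemencon08}, and a good score can be assembled from classifiers for many thresholds \citep{clemencon10}. The assembled score generally leaves the original model class. In our problem all these classifiers lie in the class, and the score must lie in it too.

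\section{Preliminaries}
{\bf Notations.} A bag $\X$ is a finite nonempty multiset of instances, and $\hat\E_{\x\in\X}$ is the average over it. The laws of positive and negative bags are $P_+$ and $P_-$. They may be population or empirical laws. Throughout, $\X\sim P_+$ and $\X'\sim P_-$ are independent, and all functions are measurable. We set $H(z)=\I(z>0)+\frac12\I(z=0)$.

{\bf AUC.} For a bag score $h$, let
\[
\AUC(h)=\E\,H\big(h(\X)-h(\X')\big),\qquad \err(h)=1-\AUC(h).
\]
Both are unchanged by strictly increasing transformations of $h$. We do not restrict $P_\pm$. This is compatible with the usual MIL assumption when instance labels are latent and not determined by the features.

{\bf Mean and smoothed-max pooling.} For a bounded instance score $\psi$, mean pooling is $\hat\E_{\x\in\X}\psi(\x)$. For a score $\phi$ with values in $[0,1]$ and a temperature $\tau>0$, smoothed-max pooling is $\tau\log\hat\E_{\x\in\X}\exp(\phi(\x)/\tau)$.

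{\bf Attention-based pooling.} Given an attention logit $g$ and an instance value $\delta$, define
\begin{equation}\label{eq:att}
U(\X)=\hat\E_{\x\in\X}\,e^{g(\x)}\delta(\x),\qquad V(\X)=\hat\E_{\x\in\X}\,e^{g(\x)},\qquad S(\X)=\frac{U(\X)}{V(\X)}.
\end{equation}
The prediction in MIDAM is the sigmoid of $S$, so it has the same AUC as $S$. We write $S,V$ for the values at $\X$, and $S',V'$ for those at $\X'$. We keep the boundedness condition of \citet{zhu23} throughout.
\begin{ass}\label{asm}
The functions $g$ and $\delta$ are bounded.
\end{ass}

{\bf $B$-instance pooling.} A $B$-instance pooling is a score $h(\X)=\E\,K(\x_1,\dots,\x_B)$, where $K$ is any kernel and the instances are sampled uniformly from $\X$, with or without replacement. These are the scores that have an unbiased estimator from a mini-batch of $B$ instances. Mean pooling is the case $B=1$.

\section{From Attention to Smoothed-max Pooling}
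\subsection{A One-parameter Family of Scores}
For $\theta\in\R$, let $\psi_\theta(\x)=e^{g(\x)}(\delta(\x)-\theta)$. Its mean pooling is
\[
h_\theta=U-\theta V=V\cdot(S-\theta).
\]
\begin{lemma}\label{lem:convert}
For every $\tau>0$, smoothed-max poolings and mean poolings induce the same set of rankings of bags. They induce the same set of threshold classifiers as attention-based poolings.
\end{lemma}
\begin{proof}
Smoothed-max pooling of $\phi$ is a strictly increasing function of mean pooling of $e^{\phi/\tau}$. Conversely, given $\psi$ and $C>\sup|\psi|$, put
\begin{equation}\label{eq:phi}
\phi=\tau\log\Big(1+(e^{1/\tau}-1)\frac{\psi+C}{2C}\Big)\in(0,1).
\end{equation}
Then $e^{\phi/\tau}$ is a strictly increasing affine function of $\psi$. Finally, $S-\theta$ and $h_\theta$ have the same sign, and mean pooling is attention with $g=0$.
\end{proof}

\subsection{The Conversion Algorithm}
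Algorithm~\ref{alg} selects the best $h_\theta$, or a constant score if that is better. Its error is
\begin{equation}\label{eq:r}
r=\min\Big\{\frac12,\ \inf_{\theta\in\R}\err(h_\theta)\Big\}.
\end{equation}
On a finite dataset the infimum is attained. For general $P_\pm$, Lemma~\ref{lem:convert} shows that $r$ bounds the infimum of the smoothed-max errors at each temperature.

\begin{algorithm}[h]
\caption{Conversion of attention to smoothed-max pooling}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $g$, $\delta$, a temperature $\tau$, and labeled bags $\X_i$
\STATE Compute $(U_i,V_i)$ for each bag by \eqref{eq:att}
\STATE Sort the values $(U_i-U_j)/(V_i-V_j)$ over positive $i$ and negative $j$ with $V_i\ne V_j$
\STATE Sweep through these breakpoints to find $\theta$ maximizing $\AUC(h_\theta)$
\STATE Return \eqref{eq:phi} with $\psi=\psi_\theta$, or with $\psi=0$ if $\AUC(h_\theta)<1/2$
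\end{algorithmic}
\end{algorithm}

{\bf Computational Costs:} Step 2 is one forward pass, in which instances can be processed one at a time. With $D_+$ positive and $D_-$ negative bags, the rest takes $O(D_+D_-\log(D_+D_-))$ time. It is the planar sweep for linear AUC maximization of \citet{zhou23}.

\section{Analysis of the AUC Gap}
{\bf Approach of Analysis.} We view a bag as the point $(U,V)$ in the upper half-plane. Attention ranks points by angle, and $h_\theta$ ranks them along a direction. Put $R=1-r$. Considering one threshold at a time shows that sensitivity times specificity is at most $R$. For scores without ties this gives $\AUC(S)\le R(1+\log(1/R))$, which is not sharp. We use the further fact that a pair ranked correctly by attention is ranked correctly by $h_\theta$ for a whole half-line of $\theta$. Applying this to two thresholds at once gives a differential inequality for the ROC curve. For the matching example, we arrange that the pairs gained and the pairs lost nearly cancel as $\theta$ varies. The proofs are in the appendix.

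\begin{thm}[General case]\label{thm:main}
(a) If $\err(S)=\epsilon$, then
\[
r\le\sqrt{2\epsilon}-\epsilon/2 .
\]
(b) Let $0<\epsilon\le3-2\sqrt2$ and $\eta>0$. There are finitely supported laws $P_\pm$, on bags of one common size made of three instance types, with the following properties. Some attention-based pooling has error exactly $\epsilon$. Every mean pooling, and every smoothed-max pooling at every temperature, has error at least $\sqrt{2\epsilon}-\epsilon/2-\eta$.
\end{thm}

{\bf Remark:} The curve reaches $1/2$ at $\epsilon=3-2\sqrt2$. Thus an attention AUC above $2\sqrt2-2$ forces smoothed-max pooling to beat chance by a definite amount, and an AUC equal to $2\sqrt2-2$ does not. Every bag in (b) contains all three types, so hard max pooling has AUC $1/2$ there.

In these examples attention is not itself the best possible score. We next consider the well-specified case.

\begin{definition}
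The score $S$ is \emph{Bayes optimal} if $dP_+/d(P_++P_-)=\pi(S)$ for a nondecreasing function $\pi:\R\to[0,1]$.
\end{definition}

\begin{thm}[Bayes optimal attention]\label{thm:bayes}
(a) Suppose that $S$ is Bayes optimal with error $\epsilon$. If $\theta$ is a median of $S$ under $(P_++P_-)/2$, then
\[
\err(h_\theta)\le\sqrt{2\epsilon}-\epsilon .
\]
(b) Let $0<\epsilon<1/2$, $\eta>0$ and $B\ge1$. There are finitely supported laws $P_\pm$, on bags of one common size made of three instance types, with the following properties. Some attention-based pooling is Bayes optimal with error exactly $\epsilon$. Every $B$-instance pooling, and hence every smoothed-max pooling, has error at least $\sqrt{2\epsilon}-\epsilon-\eta$.
\end{thm}

{\bf Remark:} MIDAM keeps moving averages because mini-batch pooling is biased. One might try to avoid them by learning a pooling that has an unbiased mini-batch estimator by design. Part (b) shows that, on large bags, no fixed mini-batch size gives this approach a better worst case than $B=1$.

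The upper bounds use only that $V>0$, so they extend to several heads.

\begin{cor}\label{cor:heads}
Let $S=\sum_{k=1}^BU_k/V_k$ be a sum of $B$ attention scores, with error $\epsilon$. The infimum of the errors of $B$-instance poolings is at most $\sqrt{2\epsilon}-\epsilon/2$. If $S$ is Bayes optimal, it is at most $\sqrt{2\epsilon}-\epsilon$, and this second bound is sharp for every $B$.
\end{cor}
\begin{proof}
Put $V=\prod_kV_k$. Under sampling with replacement,
\[
V\cdot(S-\theta)=\E\Big[\prod_ke^{g_k(\x_k)}\Big(\sum_k\delta_k(\x_k)-\theta\Big)\Big].
\]
The proofs of Theorems~\ref{thm:main}(a) and~\ref{thm:bayes}(a) apply to these scores without change. Sharpness follows from Theorem~\ref{thm:bayes}(b), with $\delta_k=0$ for $k\ge2$.
\end{proof}

Finally, we make the dependence on the logit bound in Assumption~\ref{asm} explicit.

\begin{thm}[Bounded weight range]\label{thm:kappa}
Let $\kappa>1$ and $m=\lceil\kappa\rceil$, and consider attention-based poolings with $\sup g-\inf g<\log\kappa$.

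(a) If such a pooling has error $\epsilon$, then $r\le\sqrt{2(1-1/m)\epsilon}+3\epsilon^{2/3}$.

(b) For each $0<\epsilon\le1/8$ there are laws $P_\pm$ for which such a pooling has error $\epsilon$, while every mean or smoothed-max pooling has error at least $\sqrt{2(1-1/m)\epsilon}-\epsilon$.
\end{thm}

{\bf Remark:} Constant logits give no gap, but every $\kappa\in(1,2]$ gives the leading term $\sqrt\epsilon$. This jump is possible because AUC ignores the size of score differences.

\section{Examples with Small Bags}
Our construction for Theorem~\ref{thm:main}(b) uses bags of size doubly exponential in $1/\eta$. Most of the gap already occurs with small bags, as two exact examples show.

{\bf Two instances per bag.} Take instances $\x_\pm$ with $(e^g,\delta)=(1,\pm1)$, a light blank with $(1,0)$, and a heavy blank with $(\lambda,0)$, for any $\lambda>1$. Fix $0<a\le1/2$. A positive bag is $\{\x_+,\text{light}\}$ with probability $1-a$, and $\{\x_-,\text{heavy}\}$ otherwise. A negative bag is $\{\x_-,\text{light}\}$ with probability $1-a$, and $\{\x_+,\text{heavy}\}$ otherwise.

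Attention misranks only the pair of heavy bags, so $\epsilon=a^2$. Under mean pooling, the two light--heavy pairs have opposite score differences and together contribute error $a(1-a)$. The other two pairs also have opposite differences, and their least possible contribution is $a^2$. The best smoothed-max error is therefore $a=\sqrt\epsilon$. At $a=1/2$, attention has AUC $3/4$ and every smoothed-max pooling has AUC exactly $1/2$.

{\bf $4k$ instances per bag.} Let $N=4k$, and take three types with $(e^g,\delta)=(1,0)$, $(1,N)$ and $(N+1,0)$. The bag with counts $(N-u-v+1,\,u,\,v-1)$ has $(U,V)=(u,v)$. These bags realize the laws of Lemma~\ref{lem:stair} with $u_j=2j-1$ and $\lambda=2k+1$. For $\epsilon\le1/8$, the best smoothed-max error is then $\sqrt{2k\epsilon/(k+1)}-\epsilon(k-1)/(k+1)$. Table~\ref{tab} evaluates these formulas.

\begin{table}[h]
\centering
\caption{Best smoothed-max AUC at a given attention AUC, computed from the exact formulas.}\label{tab}
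\begin{tabular}{lccc}
\toprule
Attention AUC & 0.990 & 0.950 & 0.900\\
\midrule
Example with 2 instances per bag & 0.900 & 0.776 & 0.684\\
Example with 16 instances per bag & 0.880 & 0.747 & 0.660\\
Example with 64 instances per bag & 0.872 & 0.737 & 0.654\\
\midrule
Worst case for Bayes optimal attention (Theorem~\ref{thm:bayes}) & 0.869 & 0.734 & 0.653\\
Worst case in general (Theorem~\ref{thm:main}) & 0.864 & 0.709 & 0.603\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
Smoothed-max and attention-based pooling are equivalent as classifiers, yet attention can have quadratically smaller ranking error. We have determined the exact worst case, both in general and for Bayes optimal attention. The results concern what the models can represent, and they do not predict which one trains or generalizes better on a given dataset. The exact curve for a fixed bag size remains open, as do the lower-order terms for a fixed weight range.

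\appendix

\section{Technical Lemmas}
For a pair of bags, write
\[
\Delta(\theta)=h_\theta(\X)-h_\theta(\X')=V(S-\theta)+V'(\theta-S').
\]

\begin{lemma}\label{lem:two}
If $S'\le t\le S$, then $H(\Delta(t))=H(S-S')$. For all $\theta\le\theta'$,
\[
H(\Delta(\theta))+H(\Delta(\theta'))\ge H(S-S')\big[\I(S\ge\theta,\,S'\le\theta')+\I(S\ge\theta',\,S'\le\theta)\big].
\]
\end{lemma}
\begin{proof}
For $S'\le t\le S$, both terms of $\Delta(t)$ are nonnegative, and both vanish exactly when $S=S'$. This proves the first claim. For the inequality we may assume $S\ge S'$. If the second indicator is one, then $\theta$ and $\theta'$ both lie in $[S',S]$, and the first claim applies to each. If only the first indicator is one, then $[S',S]$ and $[\theta,\theta']$ share a point $t$. Since $\Delta$ is affine, $\max\{\Delta(\theta),\Delta(\theta')\}\ge\Delta(t)$, and the first claim applies to $t$.
\end{proof}

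To handle ties, let $F$ be the distribution function of $S$ under $\mu=(P_++P_-)/2$, and let $F^{-1}(t)=\inf\{s:F(s)\ge t\}$. With independent uniform variables $\xi,\xi'$ on $(0,1)$, put $T=F(S-)+\xi\,(F(S)-F(S-))$. Define $T'$ from $S'$ and $\xi'$ in the same way.

\begin{lemma}\label{lem:ties}
The independent variables $T,T'$ have densities that sum to $2$ on $(0,1)$. Almost surely, $S=F^{-1}(T)$, $S'=F^{-1}(T')$, and $\Pr(T>T'\mid\X,\X')=H(S-S')$.
\end{lemma}
\begin{proof}
We use the distributional transform \citep[Proposition 2.1]{ruschendorf09}: if $Z$ has distribution function $F$, then $F(Z-)+\xi(F(Z)-F(Z-))$ is uniform on $(0,1)$, and $F^{-1}$ maps it to $Z$ almost surely. Applied to the mixture $\mu$, this gives all claims but the last. Since $F^{-1}$ is nondecreasing, $T,T'$ are ordered like $S,S'$ when $S\ne S'$. When $S=S'$, the common value is almost surely an atom of $F$, and then $T>T'$ exactly when $\xi>\xi'$.
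\end{proof}

The next lemma lets us describe examples as point sets in the plane.

\begin{lemma}\label{lem:real}
Let $0<v_0<v_1$ be rational, and let $Z$ be a finite set of rational points $(u,v)$ with $v_0<v<v_1$. There are three instance types with $e^g\in\{v_0,v_1\}$, and an arbitrarily large $N$, such that each point of $Z$ equals $(U,V)$ for a bag of size $N$ containing all three types. On these bags, every $B$-instance pooling is a polynomial of degree at most $B$ in $(u,v)$. In particular, every mean pooling is affine in $(u,v)$.
\end{lemma}
\begin{proof}
For a large integer $C$, the triangle with vertices $(0,v_0)$ and $(\pm C,v_1)$ contains $Z$ in its interior. Give the three types these values of $(e^g\delta,e^g)$. The barycentric coordinates are affine in $(u,v)$, and are positive and rational on $Z$. Take a common denominator $N$ and use the coordinates as the proportions of the types. With or without replacement, the probability of any sequence of $B$ types is a product of $B$ affine functions of these proportions.
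\end{proof}

\begin{lemma}\label{lem:stair}
Let $0<a\le1/2$ and $0<u_1<u_1+1<u_2<\dots<u_k<u_k+1<\lambda$. Let $P_+$ put mass $1-a$ at $(1,1)$ and mass $a/k$ at each $(u_j,\lambda)$. Let $P_-$ put mass $1-a$ at $(0,1)$ and mass $a/k$ at each $(u_j+1,\lambda)$. Then $u/v$ has error $\epsilon=a^2(k+1)/(2k)$, and the least error of an affine score is
\[
a(1-a)+\epsilon=\sqrt{\frac{2k\epsilon}{k+1}}-\frac{k-1}{k+1}\,\epsilon .
\]
\end{lemma}
\begin{proof}
Points of height $\lambda$ have $u/v\in(0,1)$. So the only pairs misranked by $u/v$ are $(u_j,\lambda),(u_l+1,\lambda)$ with $j\le l$, which gives $\epsilon$.

The score $u-\theta v$ ranks pairs of equal height as $u/v$ does. For each $j$, the two pairs of unequal height have the opposite score differences $\pm(u_j-\theta(\lambda-1))$. Hence its error is $a(1-a)+\epsilon\le a\le1/2$ for every $\theta$. Its negative has error at least $1/2$. A function of $v$ alone has error $1/2$, since $v$ has the same law in both classes.
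\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\subsection{The upper bound}
Put $A=1-\epsilon$ and $b=\sqrt{1-r}\in[1/\sqrt2,1]$, so that $\AUC(h_\theta)\le b^2$ for all $\theta$. For $0\le t\le1/2$, define
\[
p(t)=\Pr(T>1-t),\qquad q(t)=\Pr(T'<t),\qquad y(t)=p(t)+q(t).
\]
By Lemma~\ref{lem:ties}, these functions are Lipschitz, $y(t)\le4t$, and $p(1/2)=q(1/2)$. The density of $T$ at $s$ is $2-q'(s)$, and that of $T'$ at $1-s$ is $2-p'(s)$. Therefore
\begin{equation}\label{eq:tails}
\Pr(T'<T\le t)=2\int_0^tq-\frac{q(t)^2}{2},\qquad \Pr(1-t\le T'<T)=2\int_0^tp-\frac{p(t)^2}{2}.
\end{equation}
At $t=1/2$, these two probabilities and $p(1/2)q(1/2)$ add up to $\Pr(T>T')=A$. Hence $A=2\int_0^{1/2}y$.

For $0<t\le1/2$, apply Lemma~\ref{lem:two} with $\theta=F^{-1}(t)$ and $\theta'=F^{-1}(1-t)$, and take expectations. By Lemma~\ref{lem:ties}, the monotonicity of $F^{-1}$, and \eqref{eq:tails},
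\begin{align*}
2b^2&\ge\Pr(T>T',\ T>t,\ T'<1-t)+\Pr(T>1-t,\ T'<t)\\
&=A-\Pr(T'<T\le t)-\Pr(1-t\le T'<T)+p(t)q(t)\\
&=A-2\int_0^ty+\frac{y(t)^2}{2}.
\end{align*}
Let $Y(t)=2b^2-A+2\int_0^ty$. We have shown that
\[
Y\ge y^2/2,\qquad Y(1/2)=2b^2,\qquad Y(t)\le2b^2-A+4t^2 .
\]
Thus $Y'=2y\le2\sqrt{2Y}$, so $\sqrt{Y+\gamma}$ has derivative at most $\sqrt2$ for every $\gamma>0$. Integrating from $t$ to $1/2$ and letting $\gamma\to0$ gives $\sqrt{Y(t)}\ge\sqrt2\,(b-1/2+t)$. At $t=b-1/2$ we obtain
\[
2(2b-1)^2\le Y(t)\le2b^2-A+(2b-1)^2 .
\]
This says that $\epsilon\ge2(1-b)^2$. Hence $r=1-b^2\le1-(1-\sqrt{\epsilon/2})^2=\sqrt{2\epsilon}-\epsilon/2$. \qed

\subsection{The matching construction}
Let $b=1-\sqrt{\epsilon/2}\in[1/\sqrt2,1)$. For an integer $n\ge2$, put $M=n/(1-b)$ and $\ell=M-2n$. Then $\ell\ge\sqrt2\,n$.

{\bf Scales.} Let $\omega_i=2^{-3^i}$, so that $\omega_1=1/8$ and $\omega_{i+1}=\omega_i^3$. Define an increasing sequence by
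\[
\alpha_0=0,\qquad\alpha_j=1-\omega_j,\quad\alpha_{n+j}=1+\omega_{n+1-j}^2\quad(1\le j\le n),\qquad\alpha_{2n+1}=2 .
\]
Its gaps satisfy
\begin{equation}\label{eq:gaps}
\alpha_{i+1}-\alpha_i\ge\tfrac34\omega_i\quad(1\le i\le2n),\qquad\alpha_i-\alpha_{i-1}\ge\omega_i\quad(1\le i\le n).
\end{equation}
For $i\le n$ this is immediate. For $i>n$ the gap is at least $\omega_n^2\ge\omega_i$.

{\bf Weights.} For $1\le j\le n$, set $w_j=1$ and $w_{n+j}=\sqrt{\ell^2-(j-1)^2}-\sqrt{\ell^2-j^2}$. Set $w_{2n+1}=\sqrt{\ell^2-n^2}$ and $W_i=\sum_{l>i}w_l$. Then $W_0=n+\ell=bM$, and $W_{n+j}=\sqrt{\ell^2-j^2}\ge n$ for $0\le j\le n$. Consequently, for $1\le j\le n$,
\[
w_{n+j}=\frac{2j-1}{W_{n+j-1}+W_{n+j}}<1 .
\]

{\bf The laws.} The law $P_+$ has \emph{light} atoms $z_i=(\omega_i\alpha_i,\omega_i)$ of mass $w_i/M$ for $1\le i\le2n+1$. It has \emph{heavy} atoms $\bar z_k=(-\alpha_k,1)$ of mass $1/M$ for $1\le k\le n$. The law $P_-$ is the image of $P_+$ under $(u,v)\mapsto(-u,v)$. All points are rational, so Lemma~\ref{lem:real} realizes them as bags. Below, $(u,v)$ and $(u',v')$ are independent draws from $P_+$, and the negative bag is $(-u',v')$.

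{\bf The attention error.} We have $S-S'=u/v+u'/v'$. This is negative for two heavy atoms, and for $\{\bar z_k,z_i\}$ with $i<k$. It is zero for $\{\bar z_k,z_k\}$ and positive otherwise. Counting ordered pairs gives
\[
\err(S)=\frac{n^2+n(n-1)+n}{M^2}=2(1-b)^2=\epsilon .
\]

{\bf The affine scores.} Let $G(\theta)=2\AUC(h_\theta)-1=\E\sgn(u+u'-\theta(v-v'))$. Light atoms have $0<u\le1/4$ and heavy atoms have $u\le-7/8$. So $u+u'$ is positive for two light atoms and negative otherwise, and $G(0)=2b^2-1$.

Put $\Lambda=|u+u'|/|v-v'|$, with $\Lambda=\infty$ if $v=v'$. Averaging over the two orders of a pair gives $G(\theta)=\E[\sgn(u+u')H(\Lambda-|\theta|)]$. Hence
\begin{equation}\label{eq:G}
G(0)-G(\theta)=\E\big[\sgn(u+u')\,H(|\theta|-\Lambda)\big].
\end{equation}
Pairs with $v=v'$ contribute nothing. We divide all other unordered pairs into groups $1,\dots,2n$, using \eqref{eq:gaps} to locate $\Lambda$.
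\begin{itemize}
\item A pair $\{z_i,z_l\}$ with $i<l$ has positive sign and goes to group $i$. Here
\[
\Lambda=\alpha_i+\frac{\omega_l(\alpha_i+\alpha_l)}{\omega_i-\omega_l}\in(\alpha_i,\alpha_i+5\omega_i^2)\subset(\alpha_i,\alpha_{i+1}).
\]
\item A pair $\{\bar z_i,z_l\}$ with $i\le l$ has negative sign and goes to group $i$. Here
\[
\Lambda=\alpha_i-\frac{\omega_l(\alpha_l-\alpha_i)}{1-\omega_l}\in(\alpha_i-3\omega_i^3,\alpha_i]\subset(\alpha_{i-1},\alpha_i].
\]
\item A pair $\{\bar z_l,z_k\}$ with $k<l\le n$ has negative sign and goes to group $i=2n+1-k$. Since $\omega_l\le\omega_k^3$,
\[
\Lambda=1+\frac{\omega_k^2-\omega_l}{1-\omega_k}\in[1+\omega_k^2,1+2\omega_k^2)\subset[\alpha_i,\alpha_{i+1}).
\]
\end{itemize}
Thus every pair in group $i$ has $\Lambda\in(\alpha_{i-1},\alpha_{i+1})$. Counting both orders, the masses in each group, in units of $M^{-2}$, are as follows:
\[
\begin{array}{lll}
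\text{group}&\text{positive sign}&\text{negative sign}\\\hline
i\le n&2W_i&2(1+W_i)\\
i=n+j\quad&2w_iW_i=W_{i-1}^2-W_i^2-w_i^2=2j-1-w_i^2\quad&2(j-1).
\end{array}
\]
In each group the two masses differ by at most $2$, and each is at most $2M$.

The number $|\theta|$ lies in at most two of the intervals $(\alpha_{i-1},\alpha_{i+1})$. On every other group, the factor $H(|\theta|-\Lambda)$ in \eqref{eq:G} is constant. Therefore
\[
|G(\theta)-G(0)|\le\frac{2\cdot2n+2\cdot2M}{M^2}\le\frac6M ,
\]
and $|\AUC(h_\theta)-b^2|\le3/M$ for all $\theta$.

Every mean pooling is affine in $(u,v)$. If its coefficient of $u$ is positive, it ranks like some $h_\theta$. If the coefficient is negative, its AUC is at most $1-b^2+3/M$. If it is zero, its AUC is $1/2$. Since $b^2\ge1/2$, the error is always at least $1-b^2-3/M=\sqrt{2\epsilon}-\epsilon/2-3/M$. Take $n$ large and apply Lemma~\ref{lem:convert}. \qed

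\section{Proof of Theorem~\ref{thm:bayes}}
{\bf Part (a).} Let $f=\pi\circ F^{-1}$, which is nondecreasing. By Lemma~\ref{lem:ties}, $T$ has density $2f$ and $T'$ has density $2(1-f)$. Put $\zeta=\Pr(T<1/2)=\Pr(T'>1/2)$. We prove that $\err(h_\theta)\le2\zeta-\epsilon$ and that $\epsilon\ge2\zeta^2$, which together give the claim.

Draw two independent bags from $\mu$, indexed by $1$ and $2$. Their transformed scores $T_1,T_2$ are uniform, and $\pi_i=\pi(S_i)=f(T_i)$. Since $dP_+=2\pi\,d\mu$ and $dP_-=2(1-\pi)\,d\mu$, symmetrization gives, for any score $h$,
\[
1-2\err(h)=2\,\E\big[(\pi_1-\pi_2)\sgn(h(\X_1)-h(\X_2))\big].
\]
In particular, $1-2\epsilon=2\E|\pi_1-\pi_2|$. Let $E$ be the event that $T_1$ and $T_2$ lie on opposite sides of $1/2$. Then
\[
\E\big[|\pi_1-\pi_2|\,\I(E)\big]=\int_{1/2}^1f-\int_0^{1/2}f=\frac12-\zeta .
\]
On $E$ the median $\theta$ lies between $S_1$ and $S_2$, so $h_\theta$ ranks the two bags as $S$ does, by Lemma~\ref{lem:two}. Outside $E$ the integrand is at least $-|\pi_1-\pi_2|$. Hence
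\[
1-2\err(h_\theta)\ge4\Big(\frac12-\zeta\Big)-(1-2\epsilon),
\]
which is the first inequality.

For the second we may assume $\zeta>0$, and then $c=f(1/2)$ lies in $(0,1)$. On $(0,1/2)$ the density of $T'$ is at least $(1-c)/c$ times that of $T$. On $(1/2,1)$ the density of $T$ is at least $c/(1-c)$ times that of $T'$. Therefore
\begin{align*}
\epsilon&=\Pr(T<\tfrac12<T')+\Pr(T<T'<\tfrac12)+\Pr(\tfrac12<T<T')\\
&\ge\zeta^2+\frac{1-c}{c}\cdot\frac{\zeta^2}{2}+\frac{c}{1-c}\cdot\frac{\zeta^2}{2}\ \ge\ 2\zeta^2 .
\end{align*}

{\bf Part (b).} Put $a=\sqrt{2\epsilon}$. Choose an integer $L>B$ with $B/L\le\eta$, and let $\Gamma=\{1,\dots,L\}^2$. A nonzero bivariate polynomial of degree at most $B$ has at most $BL$ zeros in $\Gamma$ \citep{schwartz80}. So for each $J\subset\Gamma$ with $|J|>BL$, the quantity $\max_J|Q|$ is a norm on these polynomials. There are finitely many such $J$, and all norms on a finite-dimensional space are equivalent. Hence there is $C=C(B,L)$ such that, for all these $J$ and $Q$,
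\begin{equation}\label{eq:norm}
\sup_{[-1,1]^2}\|\nabla Q\|_1\le C\max_J|Q| .
\end{equation}
Fix an integer $M>C$, and let $\nu$ be uniform on the points $(Mi,\,1+M(i+j))$ with $(i,j)\in\Gamma$. Let $P_+$ be $a\nu$ plus mass $1-a$ at $(1,1)$. Let $P_-$ be $a\nu$ plus mass $1-a$ at $(0,1)$. Realize these laws by Lemma~\ref{lem:real}, with $N\ge B$. The shared points have $0<S<1$. Thus $S$ is Bayes optimal, with $\pi$ taking the values $0$, $1/2$ and $1$, and its error is $a^2/2=\epsilon$.

Let $h(u,v)$ be a $B$-instance pooling, which is a polynomial of degree at most $B$. Write $h_+=h(1,1)$ and $h_-=h(0,1)$. Then
\begin{equation}\label{eq:poly}
\AUC(h)=(1-a)^2H(h_+-h_-)+\frac{a^2}{2}+a(1-a)\,\E_\nu\big[H(h_+-h)+H(h-h_-)\big].
\end{equation}
If $h_+\le h_-$, the bracket is at most $1$, and $\err(h)\ge1/2\ge\sqrt{2\epsilon}-\epsilon$.

Otherwise, rescale so that $h_-=0$ and $h_+=1$. Put $Q(s,t)=h(Ms,1+M(s+t))$ and $J=\{z\in\Gamma:Q(z)\in[0,1]\}$. If $|J|>BL$, then \eqref{eq:norm} gives
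\[
1=Q(1/M,-1/M)-Q(0,0)\le C/M<1,
\]
a contradiction. So $|J|/|\Gamma|\le B/L\le\eta$. The bracket in \eqref{eq:poly} equals $1$ outside $J$ and is at most $2$ on $J$. It follows that $\err(h)\ge a-a^2/2-\eta=\sqrt{2\epsilon}-\epsilon-\eta$. \qed

\section{Proof of Theorem~\ref{thm:kappa}}
{\bf Part (a).} The case $\epsilon=0$ follows from Theorem~\ref{thm:main}, and the case $\epsilon\ge1/8$ follows from $r\le1/2$. Otherwise put $\gamma=\epsilon^{1/3}\in(0,1/2)$, and choose quantiles $\theta_\pm$ with
\[
\Pr(S'>\theta_-)\le\gamma\le\Pr(S'\ge\theta_-),\qquad\Pr(S<\theta_+)\le\gamma\le\Pr(S\le\theta_+).
\]
Since $\epsilon\ge\frac12\Pr(S\le t)\Pr(S'\ge t)$ for every $t$,
\begin{equation}\label{eq:ends}
\Pr(S\le\theta_-)\le2\gamma^2,\qquad\Pr(S'\ge\theta_+)\le2\gamma^2 .
\end{equation}
As $2\gamma^2<\gamma$, we have $\theta_-<\theta_+$. An increasing affine change of $\delta$ preserves $\epsilon$ and $r$, so we may assume $\theta_-=0$ and $\theta_+=1$.

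Let $\theta_i=(i-1)/(m-1)$ for $1\le i\le m$. Both $V/V'$ and $V'/V$ are less than $m$. This gives $\Delta(\theta_i)>0$ in each of two situations.
\begin{itemize}
\item Suppose that $S'\le0<S$ and $S\ge(i-1)/m$. If $S\ge\theta_i$, use Lemma~\ref{lem:two}. Otherwise $\Delta(\theta_i)/V'>\theta_i-m(\theta_i-S)=mS-(i-1)\ge0$.
\item Suppose that $S'<1\le S$ and $S'\le i/m$. If $S'\le\theta_i$, use Lemma~\ref{lem:two}. Otherwise $\Delta(\theta_i)/V>1-\theta_i-m(S'-\theta_i)=i-mS'\ge0$.
\end{itemize}
Put $a_i=\Pr(S<i/m)$ and $c_i=\Pr(S'>i/m)$ for $1\le i\le m-1$, and set $a_0=c_m=0$. The event $\{S'>0,\,S<1\}$ has probability at most $\gamma^2$. Outside it, $\Delta(\theta_i)\le0$ requires $S\le0$, $S<(i-1)/m$, $S'\ge1$ or $S'>i/m$. Using \eqref{eq:ends} for $i=1$ and for $i=m$, we get
\[
r\le a_{i-1}+c_i+3\gamma^2\qquad(1\le i\le m).
\]
Let $\rho=r-3\gamma^2$, which we may assume to be positive. Put $\bar a_i=\min\{a_i,\rho\}$ and $d_i=\bar a_i-\bar a_{i-1}$. Then $c_i\ge\rho-\bar a_{i-1}$, and the case $i=m$ gives $\sum_{i=1}^{m-1}d_i=\rho$. Splitting by the first $i$ with $S<i/m$, and using the Cauchy--Schwarz inequality,
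\[
\epsilon\ge\sum_{i=1}^{m-1}(a_i-a_{i-1})c_i\ge\sum_{i=1}^{m-1}d_i(\rho-\bar a_{i-1})=\frac{\rho^2+\sum_id_i^2}{2}\ge\frac{m\rho^2}{2(m-1)} .
\]
Hence $r\le\sqrt{2(1-1/m)\epsilon}+3\epsilon^{2/3}$.

{\bf Part (b).} Let $k=m-1<\kappa$, and choose a rational $\lambda\in(k,\kappa)$. Apply Lemma~\ref{lem:stair} with
\[
u_j=j-1+\frac{j(\lambda-k)}{k+1},\qquad a=\sqrt{\frac{2k\epsilon}{k+1}}\le\frac12 .
\]
Realize the laws by Lemma~\ref{lem:real}, with $v_0<1$, $v_1>\lambda$ and $v_1/v_0<\kappa$. The attention error is $\epsilon$, and every mean pooling has error at least $\sqrt{2(1-1/m)\epsilon}-\epsilon$. By Lemma~\ref{lem:convert}, so does every smoothed-max pooling. \qed

\end{document}
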